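\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{One Compromised Agent Can Make Low-Temperature Log-Linear Learning Exponentially Slow and PSPACE-Hard to Predict in Single-Selection Coverage Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies log-linear learning in single-selection coverage games with resource values in $[0,1]$, where $k\geq1$ of the $n$ agents are compromised and cannot observe the others. Recent work has argued that the bad equilibria of these games are fragile, and that noisy learning might exploit this. We show that compromised agents can instead make a bad outcome extremely stable against noise.
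For every sufficiently large inverse temperature $\beta$ and number $n-k$ of normal agents, we construct a game in which each normal agent has boundedly many actions and learning remembers its starting point for time $\exp(c\min\{n-k,ke^{c\beta}\})$, where $c>0$ is a constant. From one equilibrium it stays nearly optimal, and from another it obtains at most about half of the optimum. We prove an upper bound of the same general form on the mixing time of every game. In particular, when $\beta$ is a large constant multiple of $\log n$, one compromised agent raises the worst-case mixing time from polynomial to exponential.
At this or any lower temperature, with one compromised agent and unrestricted action sets, it is also PSPACE-hard to distinguish long-run efficiency at least $1-\delta$ from long-run efficiency at most $1/2+\delta$, for any fixed $\delta\in(0,1/4)$.
\end{abstract}

\section{Introduction}

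In game-theoretic control, a designer gives each agent a utility function and a learning rule, and then predicts the behavior of the system from the structure of the resulting game. A standard pairing is the marginal contribution utility with log-linear learning~\cite{Blume,MS}. Its long-run behavior is known exactly: it is a Gibbs distribution, which concentrates on optimal profiles at low temperature.

This prediction assumes that agents observe one another. In general potential games, a single lost observation can lead to very poor outcomes~\cite{BBM}. Submodular problems such as coverage are better behaved. Their Nash equilibria achieve at least $1/2$ of the optimum~\cite{Vetta}, and at least $1/(k+1)$ when $k\geq1$ agents observe nobody~\cite{Grimsman}. By this measure, the first compromised agent costs nothing.

Seaton and Brown~\cite{SB} showed that in single-selection coverage games, an instance with a very poor equilibrium must be close to an instance with an optimal one. On the basis of simulations, they suggested that log-linear learning can exploit this fragility to compensate for communication failures. Later work relates the quality of an equilibrium to its stability~\cite{SB22,SB23} and designs noisy algorithms around that relation~\cite{Singh}. Hill, Collins, and Brown~\cite{Hill} analyze log-linear learning when either all agents or none are compromised. In both of those cases the process is reversible and has an explicit stationary distribution. In the mixed case of~\cite{SB}, it generally has neither property.

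In this paper, we ask how long learning can take in the mixed case, and whether its outcome can be predicted. Let $\beta$ be the inverse temperature, and suppose that normal agents have at most a large constant number of actions. For $k\geq1$ and sufficiently large $\beta$ and $n-k$, we show that the worst-case mixing time satisfies
\begin{align*}
\tmix&\geq\exp\big(c\min\{n-k,\ ke^{c\beta}\}\big),\\
\tmix&\leq\exp\big(C\min\{\beta(n-k),\ ke^{C\beta}\}\big)\log n
\end{align*}
for constants $c,C>0$. For $k=0$ it is at most $e^{O(\beta)}\log n$. Thus one compromised agent can turn an exponential dependence on $\beta$ into a doubly exponential one. We also show that, with unrestricted action sets and $\beta$ at least a large multiple of $\log n$, one compromised agent makes the long-run efficiency PSPACE-hard to approximate within any constant factor less than $2$.

The cause is that a compromised agent occasionally displaces a normal agent from a valuable resource. In a suitable game, these displacements power a mechanism that corrects the errors of all the other agents. The noise that should dissolve a bad equilibrium is then removed faster than it accumulates.

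Slow mixing of log-linear learning is familiar in general potential games, where it comes from barriers in the potential~\cite{Auletta}. Kleer~\cite{Kleer} studies congestion games and gives a two-agent example requiring time of order $e^\beta$. Recent work gives fast mixing or sampling for Gibbs distributions closely related to the case $k=0$~\cite{CCZ,MY,CL}. PSPACE-hardness is known for sink equilibria in games where noiseless best responses can cycle~\cite{FP,MSk}. In our games, noiseless best responses reach an equilibrium in polynomial time, and the hardness is created by the noise itself. Our constructions borrow error correction by majority from von Neumann~\cite{vN} and self-timed computation from Muller and Bartky~\cite{MB}. That irreversibility can stabilize memory is a known principle for cellular automata~\cite{Toom,BG}. We show that a coverage game with one compromised agent suffices to realize these mechanisms.

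\section{Model}\label{sec:model}

\subsection{Coverage Game}

We use the model of~\cite{SB}. There is a set $N$ of $n$ agents and a finite set of resources, with values $v_r\in[0,1]$. Agent $i$ selects one resource $a_i$ from its action set $\aaa_i$. The objective $W(a)$ is the total value of the resources selected by at least one agent. A \emph{normal} agent has the marginal contribution utility $U_i(a)=W(a)-W(a_{-i})$. This equals $v_{a_i}$ if no other agent selects $a_i$, and $0$ otherwise.

\subsection{Compromised Agents}

A set $K\subseteq N$ of $k$ agents is \emph{compromised}. These agents observe nobody, and use the utility $U_i(a)=v_{a_i}$. Normal agents still observe them. Compromised agents are not adversarial: they follow the same learning rule as everyone else.

\subsection{Log-Linear Learning}

Each agent revises its action at the rings of an independent Poisson clock of rate $1$. It then selects $r\in\aaa_i$ with probability proportional to $\exp(\beta U_i(r,a_{-i}))$. One unit of time corresponds on average to $n$ steps of the discrete process in~\cite{SB}, and the two have the same stationary distribution $\mu$. We write $a(t)$ for the process and $\LL$ for its generator. The \emph{mixing time} $\tmix$ is the first time at which the law of $a(t)$ is within total variation distance $1/4$ of $\mu$ for every $a(0)$.

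\subsection{Quality of Outcomes}

The \emph{efficiency} of a profile is $\eff(a)=W(a)/\max_{a'}W(a')$. The \emph{long-run efficiency} of learning is $\E_\mu[\eff(a)]$. Logarithms are natural unless a base is shown.

\section{Our Contributions}

Our first result shows that a bad outcome can resist noise for an exponentially long time.

\begin{theorem}\label{thm:slow}
For each $\delta\in(0,1/4)$ there are positive constants $c,\beta_0,d_0,n_0$ with the following property. Let $\beta\geq\beta_0$, $k\geq1$, $n\geq k+n_0$, and
\[
T=\exp\big(c\min\{n-k,\ ke^{c\beta}\}\big).
\]
There is a game with $n$ agents, $k$ of them compromised, and at most $d_0$ actions per normal agent, which has Nash equilibria $a^0,a^1$ such that each of the following holds with probability at least $1-1/T$:
\begin{enumerate}
\item Starting from $a^0$, $\eff(a(t))\leq1/2+\delta$ for all $t\leq T$.
\item Starting from $a^1$, $\eff(a(t))\geq1-\delta$ for all $t\leq T$.
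\end{enumerate}
Moreover, $\tmix\geq T$.
\end{theorem}

The next result shows that this bound has the correct form.

\begin{theorem}\label{thm:upper}
Consider any game with $k\geq0$ compromised agents and at most $d$ actions per normal agent. Let $\beta\geq0$ and $\tau=e^\beta(\beta+2+\log d)$. For an absolute constant $C$,
\[
\tmix\leq C\tau\log(n\tau)\,e^{\min\{(1+16\beta)k\tau,\ \beta(n-k)\}}.
\]
\end{theorem}

For fixed $\beta\geq\beta_0$ and $d\geq d_0$, the worst-case mixing time is therefore polynomial in $n$ exactly when $\min\{k,n-k\}=O(\log n)$. The two theorems do not determine the constant multiplying $\beta$ in the inner exponent.

One might hope to compute the long-run behavior without running the process. Our last result rules this out unless PSPACE is tractable.

\begin{theorem}\label{thm:hard}
For each $\delta\in(0,1/4)$ there is a constant $C_0$ with the following property. For every language in PSPACE, there is a polynomial-time map from inputs to games with exactly one compromised agent such that, for all $\beta\geq C_0\log n$, the long-run efficiency is at least $1-\delta$ if the input is in the language and at most $1/2+\delta$ otherwise.
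\end{theorem}

Action sets in these games grow with the input. The theorem includes the limit $\beta\to\infty$ used to define stochastic stability. By contrast, if $k=0$ and $\beta=C_0\log n$, Theorem~\ref{thm:upper} shows that polynomial-time simulation estimates the long-run efficiency to any fixed accuracy.

We first describe the games used for Theorems~\ref{thm:slow} and~\ref{thm:hard}. The proofs of all lemmas are in the appendix.

\subsection{Registers and Triggers}

Fix a rational $\gamma\in(0,1/100]$ and put $\eps=e^{-\gamma\beta}$.

A \emph{register} of odd size $L\geq4/\gamma$ has $2L$ normal agents $p_i^b$, where $1\leq i\leq L$ and $b\in\{0,1\}$. We call $p_i^b$ a \emph{$b$-agent}. Its resources are two \emph{pumps} $u^0,u^1$, the \emph{seats} $s_1,\dots,s_L$, and two \emph{pools} $\mathcal P^0,\mathcal P^1$. Agent $p_i^b$ has action set $\{u^b,s_i\}\cup\mathcal P^b$. With $\theta_1=(L-1)/2$ and $\theta_2=\lceil(1-\gamma)L\rceil$, each pool consists of five tiers, of sizes
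\[
\theta_1-1,\quad 1,\quad \theta_2-\theta_1-1,\quad 1,\quad L.
\]
The single resources in tiers $2$ and $4$ are called \emph{flags}.

A \emph{rule} has the form ``if these flags are all occupied, write $b$ to register $j$.'' It is implemented by a normal agent $g$, called a \emph{trigger}. The actions of $g$ are the listed flags, the pump $u^b$ of register $j$, and a new resource $h_g$, called its \emph{home}.

Each home is assigned to one compromised agent, with at most $1/\eps$ homes per agent. The actions of a compromised agent are its assigned homes and a common resource $r_0$. The values are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Resource & Value\\
\hline
$r_0$ & $1$\\
home & $1-\gamma$\\
pump & $1-3\gamma$\\
seat & $1-5\gamma$\\
tier $q$ of $\mathcal P^1$ & $1-(5+2q)\gamma$\\
tier $q$ of $\mathcal P^0$ & $(12-2q)\gamma$\\
\hline
\end{tabular}
\end{center}

A \emph{kick} to $g$ is a revision in which a compromised agent selects $h_g$. A revision by the assigned agent does so with probability $\eps_g\in[\eps/2,\eps]$. An \emph{error} is a revision in which a normal agent does not select a best response. Distinct utilities of a normal agent differ by at least $2\gamma$, so a revision by $i$ is an error with probability at most $|\aaa_i|\eps^2$.

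In the \emph{ideal dynamics}, with generator $\LL_0$, compromised agents select $r_0$ and normal agents select a uniformly random best response. A revision that is neither a kick nor an error has exactly this distribution.

A register is \emph{settled} if its agents form a Nash equilibrium when all other agents are ignored. Tier $5$ always offers a register agent positive utility, so its best response is never a resource used by someone else. Hence a register is settled exactly when
\begin{itemize}
\item its agents use distinct resources and occupy both pumps;
\item each seat is occupied, unless both of its agents are on pumps; and
\item each pool is filled in order of tiers.
\end{itemize}
The \emph{count} $X^b$ of a settled register is the number of agents in $\mathcal P^b$. We have $X^0+X^1\in\{L-2,L-1\}$.

The register \emph{leans to $b$} if $X^b\geq\theta_1$, and it \emph{shows $b$} if $X^b\geq\theta_2$. Each condition says that one flag is occupied, so rules can test it. The following implications are immediate:
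\begin{align}
X^{1-b}<\theta_1&\ \Longrightarrow\ \text{it leans to }b,\label{eq:lean}\\
\text{it shows }b&\ \Longrightarrow\ X^{1-b}\leq\gamma L,\label{eq:show}\\
\text{it does not show }b&\ \Longrightarrow\ X^{1-b}\geq\gamma L/2.\label{eq:noshow}
\end{align}
A register contributes about $2L$ to $W$ when it shows $1$, and about $L$ when it shows $0$.

Let $z_g$ indicate that a compromised agent is on $h_g$. Trigger $g$ is \emph{active} if $z_g=1$ or $a_g\neq h_g$. A profile is \emph{quiet} if all registers are settled and no trigger is active. Quiet profiles are Nash equilibria. In a quiet profile, a rule is \emph{enabled} if all its flags are occupied.

\begin{lemma}\label{lem:kick}
Under the ideal dynamics, inactive triggers stay inactive, and a quiet profile is reached in expected time at most $n/\gamma$. The profile then stays quiet, with constant counts.

Suppose that a quiet profile receives one kick to a trigger $g$ whose rule writes $b$ to register $j$, and then follows the ideal dynamics until it is quiet. If the rule was not enabled, no count changes. If it was enabled, a \emph{write} occurs with probability at least $1/(4|\aaa_g|)$, and otherwise no count changes. Given a write, $X_j^{1-b}$ decreases by one with probability $X_j^{1-b}/L$ and is otherwise unchanged, $X_j^b$ changes by at most one, and no other count changes.
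\end{lemma}

Thus kicks execute rules, and reading a register does not alter its counts.

\subsection{Slow Mixing}

At a fixed temperature, many kicks and errors are in progress at once. We control them with the following form of a standard drift bound~\cite{Hajek}.

\begin{lemma}\label{lem:barrier}
Let $F$ be a function of the profile whose jumps have size at most $C$ and occur at total rate at most $q(a)\leq CM$. Suppose that $\LL F\leq-cq$ whenever $\zeta M\leq F\leq2\zeta M$, and that $F(a(0))\leq\zeta M$. With $\nu=\min\{1/C,c/C^2\}$, the probability that $F$ exceeds $2\zeta M$ by time $t$ is at most $(1+2CMt)e^{-\nu\zeta M}$.
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:slow}}
Take $\gamma$ sufficiently small relative to $\delta$, and put $\zeta=\gamma^4$. There is a degree $\Delta$ such that, for all large $M$, some $\Delta$-regular graph on $M$ vertices has all nontrivial eigenvalues of its random walk matrix in $[-\sqrt\zeta,\sqrt\zeta]$~\cite{Friedman}. Fix an odd $L\geq\max\{\Delta/\gamma,200/\zeta\}$, and put a register of size $L$ at each vertex. For each ordered pair $(l,j)$ of neighbors and each $b$, include the rule
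\begin{center}
``if $l$ leans to $b$, write $b$ to $j$.''
\end{center}
There are $2\Delta M$ triggers, so we may take
\[
M=\left\lfloor\min\left\{\frac{n-k}{2L+2\Delta},\ \frac{k\lfloor1/\eps\rfloor}{2\Delta}\right\}\right\rfloor.
\]
Each unused normal agent gets a single action of value $0$. Below, $C$ and $c_1,c_2,c_3$ are positive constants depending only on $\delta$, and $C$ may change from line to line.

Let $a^b$ be a quiet profile with $X^{1-b}=0$ in every register. To obtain one, put $p_1^0,p_1^1$ on the pumps, the other $(1-b)$-agents on their seats, and the other $b$-agents in their pool. We analyze the start $a^0$. Steps 1--3 apply equally to $a^1$ after exchanging the labels $0$ and $1$.

\emph{Step 1: The drift caused by isolated kicks.}
Associate a quiet profile with any profile by making all triggers inactive and replacing each unsettled register by its state in $a^0$. In that quiet profile, put $x_j=X_j^1/L$. Let $\Gamma_g$ be the expected change in $\|x\|^2=\sum_jx_j^2$ caused by one kick to $g$, as in Lemma~\ref{lem:kick}.

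Let $S$ be the set of registers that lean to $1$, and let $f_j$ be the fraction of the neighbors of $j$ that lie in $S$. All other registers lean to $0$, by~\eqref{eq:lean}. Writing $0$ to $j$ changes $x_j^2$ by at most $-2x_j^2/L+1/L^2$ in expectation. Writing $1$ changes it by at most $2x_j/L+1/L^2$. Each trigger has three actions, so a kick to an enabled rule writes with probability at least $1/12$. Therefore
\begin{align*}
\sum_g\eps_g\Gamma_g
&\leq\frac{\eps\Delta}{L}\sum_j\Big(-\frac{(1-f_j)x_j^2}{12}+2f_jx_j+\frac2L\Big)\\
&\leq\frac{\eps\Delta}{L}\Big(-\frac{\|x\|^2}{12}+3\|f\|\|x\|+\frac{2M}{L}\Big).
\end{align*}
Suppose that $\zeta M/2\leq\|x\|^2\leq3\zeta M$. Since $|S|\leq9\|x\|^2$, the eigenvalue bound gives
\[
\|f\|^2\leq|S|^2/M+\zeta|S|\leq252\,\zeta\|x\|^2.
\]
Thus $3\|f\|\leq\|x\|/24$. Also $2M/L\leq\|x\|^2/50$, so in this range
\begin{equation}\label{eq:drift}
\sum_g\eps_g\Gamma_g\leq-c_1\eps M.
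\end{equation}

\emph{Step 2: Kicks in progress.}
We add correction terms to $\|x\|^2$, as in the perturbed test function method~\cite{Kushner}. A trigger \emph{touches} the registers containing its flag and its pump. Write $g\sim g'$ if two distinct triggers touch a common register. Let $A$ be the number of active triggers plus the number of unsettled registers. Let $B$ be the number of pairs $g\sim g'$ with both triggers active.

Run the ideal dynamics on register $j$ alone, from its current state. Let $\omega_j$ be its expected time to settle, and let $\psi_j$ be the expected final value of $x_j^2$. Similarly, run the ideal dynamics on the subsystem consisting of $g$, $z_g$, and the registers touched by $g$. Let $\Psi_g$ be the expected final sum of $x_j^2$ over these registers. Put
\[
\chi_g=\Psi_g-\sum_{j\text{ touched by }g}\psi_j,\qquad
\alpha_g=2z_g+\mathbf 1\{a_g\neq h_g\}.
\]
Both quantities vanish when $g$ is inactive. When $g$ is active, $\LL_0\alpha_g\leq-1$. Indeed, if $z_g=1$ the two terms contribute $-2$ and at most $1$, and if $z_g=0$ the trigger returns home at rate $1$. Define
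\begin{gather*}
V=\sum_j\omega_j+C_1\sum_g\alpha_g,\qquad P=\sum_{g\sim g'}\alpha_g\alpha_{g'},\\
\Psi=\sum_j\psi_j+\sum_g\chi_g.
\end{gather*}
Each summand is bounded and depends on boundedly many normal agents and indicators $z_g$. Hence applying $\LL-\LL_0$ to it gives at most $C\eps$ in absolute value. Each normal agent and each indicator appears in boundedly many summands. We claim that, for a sufficiently large constant $C_1$,
\begin{align}
\LL V&\leq-A+C\eps M,\label{eq:V}\\
\LL P&\leq-B+C\eps A,\label{eq:P}\\
\LL\Psi&\leq\sum_g\eps_g\Gamma_g+C(B+\eps A+\eps^2M).\label{eq:Psi}
\end{align}

For~\eqref{eq:V}, a register touched by no active trigger has the same ideal transition rates as it has alone. Then $\LL_0\omega_j$ is $-1$ if it is unsettled and $0$ otherwise. Every other register has $\LL_0\omega_j\leq C$, and there are at most two such registers per active trigger. A large $C_1$ therefore gives $\LL_0V\leq-A$.

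For~\eqref{eq:P}, no transition activates two triggers, so pairs of inactive triggers contribute nothing. There are at most $CA$ other pairs. No ideal transition changes both $\alpha_g$ and $\alpha_{g'}$. Thus $\LL_0(\alpha_g\alpha_{g'})$ is at most $-1$ if both triggers are active, and is $0$ otherwise.

For~\eqref{eq:Psi}, consider an active trigger $g$ in none of the $B$ pairs. Its term $\chi_g$ and the terms $\psi_j$ of its registers sum to $\Psi_g$. Its subsystem has the same ideal rates as it has alone, so $\LL_0\Psi_g=0$. Likewise, $\LL_0\psi_j=0$ if no active trigger touches $j$, and $\LL_0\chi_g=0$ if $g$ is inactive. At most $CB$ summands remain, so $\LL_0\Psi\leq CB$.

Errors contribute at most $C\eps^2M$ to $(\LL-\LL_0)\Psi$. Kicks contribute exactly
\[
\sum_g\eps_g\big(\chi_g|_{z_g=1}-\chi_g|_{z_g=0}\big).
\]
The difference in parentheses equals $\Gamma_g$ if $g$ is inactive and its registers are settled. This covers all but $CA$ triggers, and~\eqref{eq:Psi} follows.

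\emph{Step 3: The barrier.}
Put $\Phi=\Psi+C_2P+\kappa V$, where $C_2$ is large enough to cancel the term $CB$ and $\kappa\in(0,1]$ is chosen below. We have
\begin{equation}\label{eq:compare}
\big|\Phi-\|x\|^2\big|\leq CA,\qquad A/C\leq V\leq CA.
\end{equation}
Suppose that $\zeta M\leq\Phi\leq2\zeta M$. Either~\eqref{eq:drift} applies, or~\eqref{eq:compare} forces $A\geq M/C$. In both cases $\sum_g\eps_g\Gamma_g\leq-c_1\eps M+C\eps A$. Consequently,
\[
\LL\Phi\leq-(c_1-C\kappa-C\eps)\eps M-(\kappa-C\eps)A.
\]
Choosing first $\kappa$ small and then $\beta_0$ large gives $\LL\Phi\leq-c_2(A+\eps M)$. Similarly, for any fixed $\zeta'>0$ and large $\beta_0$,~\eqref{eq:V} gives $\LL V\leq-(A+\eps M)/2$ whenever $V\geq\zeta'M$.

Both functions start at $0$ and have jumps of size at most $C$. Kicks and errors occur at total rate at most $C\eps M$. Any other revision that changes $\Phi$ or $V$ is made by an active trigger, by a compromised agent on a home, or by an agent whose register is unsettled or touched by an active trigger. These revisions have total rate at most $CA$.

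Apply Lemma~\ref{lem:barrier} to $\Phi$ and to $V$, with $q=C(A+\eps M)$ and with $\zeta'$ sufficiently small. By~\eqref{eq:compare}, except with probability $C(1+Mt)e^{-c_3M}$, throughout $[0,t]$ we have
\begin{equation}\label{eq:trapped}
A\leq\gamma M\quad\text{and}\quad\|x\|^2\leq3\zeta M.
\end{equation}

\emph{Step 4: Efficiency.}
In this step the implicit constants are absolute. Since $\Delta\leq\gamma L$, the homes, the triggers, and $r_0$ account for $O(\gamma ML)$ of $W$. Seating every $0$-agent and spreading the $1$-agents over their pools shows that $\max W=2ML(1+O(\gamma))$.

Under~\eqref{eq:trapped}, at most $\gamma M$ registers are unsettled, and $\sum_jx_j\leq\gamma M$ by Cauchy--Schwarz. Starting from $a^0$, all but $O(\gamma ML)$ of the $0$-agents therefore use resources of value at most $10\gamma$. Hence $\eff\leq1/2+O(\gamma)$. Starting from $a^1$, all but $O(\gamma ML)$ of the register agents use distinct resources of value at least $1-15\gamma$. Hence $\eff\geq1-O(\gamma)$.

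Finally, $M\geq\min\{n-k,ke^{\gamma\beta}\}/C$. Taking $c$ small and then $\beta_0,n_0$ large makes the failure probability at most $1/T$ and ensures $T>4$. The two laws at time $T$ are then more than $1/2$ apart in total variation, so $\tmix\geq T$. \hfill$\blacksquare$

\subsection{The Upper Bound}

Without compromised agents, learning is reversible with stationary distribution $\pi\propto e^{\beta W}$. Its Dirichlet form is $\mathcal D(h)=\sum_i\E_\pi[\mathrm{Var}_\pi(h\mid a_{-i})]$.

\begin{lemma}\label{lem:lsi}
If $k=0$ and every agent has at most $d$ actions, then for every function $h$ of the profile,
\[
\E_\pi\big[h^2\log(h^2/\E_\pi h^2)\big]\leq\tau\,\mathcal D(h).
\]
\end{lemma}

This log-Sobolev inequality is in the spirit of~\cite{CCZ,MY}. We prove it directly because we need an explicit constant independent of $n$.

We use two known consequences of such an inequality for a reversible semigroup $H_t$. First, relative entropy with respect to $\pi$ decays at least as fast as $e^{-t/\tau}$~\cite{DSC}. Second, $\|H_tf\|_q\geq\|f\|_p$ for $f\geq0$, $q<p<1$, and $t\geq\frac\tau4\log\frac{1-q}{1-p}$~\cite{MOS}. Taking $p=1/2$ and $q=0$, and then using Jensen's inequality, gives for every probability density $f$ with respect to $\pi$,
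\begin{equation}\label{eq:reverse}
\E_\pi\log H_\tau f\geq2\log\E_\pi\sqrt f\geq-\E_\pi[f\log f].
\end{equation}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}
Take two copies of the process with arbitrary starting profiles. Give their compromised agents the same clocks and the same choices, and condition on this randomness.

While $a_K=z$, the normal agents play a coverage game in which the resources selected in $z$ have value $0$. Let $\pi_z$ be its Gibbs distribution, to which Lemma~\ref{lem:lsi} applies. A revision by a compromised agent changes $W$ by at most $1$, so it changes $\log\pi_z$ by at most $2\beta$ at every point. Let $t_1,t_2,\dots$ be the times of these revisions. In either copy, the law of the normal agents at time $t$ has relative entropy at most
\[
n(\beta+\log d)e^{-t/\tau}+2\beta\sum_{t_i\leq t}e^{-(t-t_i)/\tau}
\]
with respect to the current $\pi_z$.

At time $t_0=\tau\log(4n\tau)$, the first term is at most $1$ and the second has mean at most $2\beta k\tau$. Also $ke^{-t_0}\leq1/4$. So with probability at least $1/2$, every compromised agent has revised and both relative entropies are at most $R=1+8\beta k\tau$. Independently, with probability $e^{-k\tau}$, no compromised agent revises in $[t_0,t_0+\tau]$.

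On these events the copies have the same $z$. By~\eqref{eq:reverse} and Jensen's inequality, their densities $f,f'$ at time $t_0+\tau$ satisfy $\E_{\pi_z}\sqrt{ff'}\geq e^{-R}$. By Cauchy--Schwarz, $\E_{\pi_z}\min\{f,f'\}\geq e^{-2R}/2$. The copies can therefore be coupled to agree at time $t_0+\tau$ with probability at least
\[
\tfrac14\exp\big(-2-(1+16\beta)k\tau\big).
\]
Repeating this coupling gives the first term in the minimum.

For the second term, a normal agent selects each action with probability at least $e^{-\beta}/|\aaa_i|$. We may thus regard each of its revisions as a uniform choice with probability $e^{-\beta}$, independently of the profile. Let the copies also share these choices and all clocks. With probability at least $e^{-\beta(n-k)}/2$, every agent revises by time $\log(2n)$ and the last revision of every normal agent is uniform. The copies then agree. Repeating this coupling completes the proof. \hfill$\blacksquare$

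\subsection{Hardness of Prediction}

We need two more lemmas. The first puts polynomial-space computation in a form that rules can execute. A \emph{subcube} of $\{0,1\}^m$ is obtained by fixing some coordinates.

\begin{lemma}\label{lem:machine}
Fix a language in PSPACE. Given an input, let $b^*=1$ if it is in the language and $b^*=0$ otherwise. In polynomial time one can construct a partition of $\{0,1\}^m$ into at most $8m$ subcubes, each with one designated fixed coordinate, such that the following holds. If $\sigma(y)$ is obtained by flipping the designated coordinate of the subcube containing $y$, then for every $y$,
\[
\sigma^2(y)\neq y,\qquad(\sigma^t(y))_1=b^*\ \text{ for all }t\geq2^m.
\]
The dimension $m$ may be taken larger than any given constant.
\end{lemma}

The second lemma concerns games of registers and triggers with $k=1$. A \emph{cycle} starts at a quiet profile, waits for a kick or an error, and ends when the profile is next quiet. A \emph{perfect step} kicks a uniformly random trigger and follows the ideal dynamics until the profile is quiet. We identify profiles that differ only by permuting resources within tiers.

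\begin{lemma}\label{lem:cycle}
Let $k=1$ and $\xi=4n^2\eps/\gamma\leq e^{-6}$. A cycle can be coupled with a perfect step so that they disagree with probability at most $\xi$. If $Y$ is the largest absolute change of a count in the cycle, then
\[
\E\big[e^Y\mathbf 1\{\text{they disagree}\}\big]\leq e^{11}\xi.
\]
Each cycle has expected length at most $3/\eps$, kicks and errors occur at total rate at most $2n\eps$, and $\mu(\text{not quiet})\leq\xi$.
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:hard}}
Take $\gamma$ sufficiently small relative to $\delta$, and apply Lemma~\ref{lem:machine}. Use one register per coordinate, with odd sizes $L_1\in[m^4,m^4+1]$ and $L_j\in[m^2,m^2+1]$ for $j\geq2$. There are two kinds of rules.
\begin{itemize}
\item For each $j$ and $b$, include the \emph{holding rule} ``if $j$ leans to $b$, write $b$ to $j$.''
\item For each subcube whose designated coordinate $j$ is fixed to $b$, include $\lceil16(m+1)/\gamma\rceil$ copies of the \emph{driving rule} ``if the registers of all its other fixed coordinates show their fixed values, write $1-b$ to $j$.''
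\end{itemize}
The number of triggers is $J=O(m^2/\gamma)$, so $n=(2+o(1))L_1$. Put $C_0=7/\gamma$. For large $m$ and all $\beta\geq C_0\log n$, we have $J\leq1/\eps$ and $\xi\leq n^{-4}$. All $o(1)$ terms below are uniform in such $\beta$.

Two driving rules that write opposite values to one register are never enabled together. Otherwise their subcubes would contain two points exchanged by $\sigma$.

\emph{Step 1: Reading the computation.}
Start at any quiet profile, and observe the process at that time and at the ends of cycles. Let $y_j$ be the value most recently shown by register $j$, or $*$ if it has shown none. A subcube \emph{matches} $y$ if all its fixed coordinates agree with $y$. At most one subcube matches, and its designated register is the \emph{target}.

A register is \emph{held} if $y_j\neq*$ and it is not the target. A \emph{breakdown} occurs if a register is held with value $b$ at the start of a cycle and has $X_j^{1-b}>2\gamma L_j$ at its end. Before the first breakdown, $y$ changes only by resolving a $*$ or by flipping the target. A target remains the target until it flips. Hence a register shows $y_j$ whenever it becomes held, and~\eqref{eq:show} applies at that moment.

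\emph{Step 2: Breakdowns are rare.}
Consider a held register $j$ before the first breakdown. Write $b=y_j$ and $X=X_j^{1-b}\leq2\gamma L_j$. By~\eqref{eq:lean}, its holding rule for $b$ is enabled, and its other holding rule is not. No enabled driving rule writes $1-b$ to it, since the corresponding subcube would match and make $j$ the target.

A perfect step therefore never increases $X$. If $X>\gamma L_j$, it decreases $X$ with probability at least $\gamma/(12n)$. Since $\xi\leq n^{-4}$, Lemma~\ref{lem:cycle} shows that the value $X'$ after a cycle satisfies
\begin{equation}\label{eq:hold}
\E[e^{X'}]\leq
\begin{cases}
e^X,&X>\gamma L_j,\\
2e^{\gamma L_j},&X\leq\gamma L_j.
\end{cases}
\end{equation}
Let $Z_s=e^{X'}$ if $j$ is held at the start of cycle $s$, and $Z_s=0$ otherwise, with $Z_0=0$. Stop this sequence at the first breakdown. A newly held register falls in the second case of~\eqref{eq:hold}, so $\E Z_{s+1}\leq\E Z_s+2e^{\gamma L_j}$. By Markov's inequality and a union bound over registers, a breakdown occurs within $8^m$ cycles with probability at most
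\[
2m\,8^me^{-\gamma m^2}=o(1).
\]

\emph{Step 3: The computation advances.}
We claim that from any state reached before a breakdown, perfect steps change $y$ within $40n^3$ steps in expectation. Consider the process until $y$ changes.

The sum of $X_j^{1-y_j}$ over held registers is at most $n$ and never increases. While positive, it decreases with probability at least $1/(12n^2)$ per step. It therefore reaches $0$ within $12n^3$ expected steps, after which all held registers keep showing their values.

If there is a target, call it $j$. Its driving rule now stays enabled. If there is no target, choose $j$ with $y_j=*$, which must exist. In that case the set of enabled driving rules now stays constant. Two possibilities remain.

Suppose that a driving rule writing $b$ to $j$ stays enabled. Until $j$ shows $b$, its copies decrease $X_j^{1-b}$ with probability at least
\[
\frac{16(m+1)}{\gamma J}\cdot\frac1{4(m+1)}\cdot\frac\gamma2=\frac2J
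\]
per step, by~\eqref{eq:noshow}. Only a holding rule can increase this count, and it does so by one with probability at most $1/J$. Thus $j$ shows $b$, changing $y$, within $JL_j\leq n^2$ expected steps.

Otherwise $y_j=*$ and only holding rules write to $j$. If $X_j^0=X_j^1=\theta_1$, one count drops below $\theta_1$ within $12n^2$ expected steps. In every other state some count is already below $\theta_1$. Once $X_j^{1-b}<\theta_1$, only $b$ is written to $j$, and $j$ shows $b$ within $12n^3$ further expected steps. This proves the claim.

By Markov's inequality and Lemma~\ref{lem:cycle}, each block of $80n^3$ actual cycles contains a change of $y$ or a breakdown with conditional probability at least $1/2-80n^3\xi\geq1/3$. At most $m$ changes resolve a $*$. Hence the expected time until there have been $2^m$ flips or a breakdown is $O(n^32^m/\eps)$.

\emph{Step 4: The stationary distribution.}
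Consider a time after $2^m$ flips and before any breakdown. Replace each earlier $*$ by the value to which it was resolved, and fill the unresolved ones arbitrarily. Every flip is then an application of $\sigma$, whichever filling is used. Lemma~\ref{lem:machine} implies that $y_1=b^*$ and that register $1$ is not the target. Therefore
\begin{equation}\label{eq:output}
X_1^{1-b^*}\leq2\gamma L_1.
\end{equation}

Now draw $a(0)$ from $\mu$ and put $t^*=4^m/\eps$. With probability $1-o(1)$, both $a(0)$ and $a(t^*)$ are quiet. The expected number of kicks and errors by time $t^*$ is at most $2n4^m=o(8^m)$. By Steps 2 and 3, with probability $1-o(1)$ there have been at least $2^m$ flips and no breakdown. Since $a(t^*)$ has law $\mu$, a profile drawn from $\mu$ is quiet and satisfies~\eqref{eq:output} with probability $1-o(1)$.

Finally, $2L_1(1-15\gamma)\leq\max W\leq n=(2+o(1))L_1$. If $b^*=1$, then~\eqref{eq:output} gives $W\geq2L_1(1-O(\gamma))$. If $b^*=0$, at least $(1-2\gamma)L_1-2$ agents use resources of value at most $10\gamma$, so $W\leq L_1(1+O(\gamma)+o(1))$. These are the required efficiency bounds. \hfill$\blacksquare$

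\section{An Example}\label{sec:example}

The simplest instance has one register of large size $L$, its two holding rules, and one compromised agent. That agent has just three actions, and $n=2L+3$. Moving it to $r_0$ never lowers $W$, so the game has an optimal Nash equilibrium. Its distance in the sense of~\cite{SB} is therefore $0$.

Let $\beta=(7/\gamma)\log n$, and start from a quiet profile with $X^1=0$, whose efficiency is $1/2+O(\gamma)$. Occasionally a $0$-agent errs onto its seat and displaces a $1$-agent into the valuable pool. This raises $W$ by almost $1$, which is the benefit expected from noise. However, kicks are much more frequent than errors, and the only enabled rule writes $0$. A write can lift that $0$-agent to the pump and return its seat to the $1$-agent. By~\eqref{eq:hold} and Lemma~\ref{lem:cycle}, with probability $1-o(1)$ every quiet profile visited before time $e^{\gamma L/3}$ has $X^1\leq2\gamma L$.

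Now restore communication to the compromised agent, and change nothing else. By Theorem~\ref{thm:upper}, the process mixes in time polynomial in $n$. Its Gibbs distribution has entropy at most $n\log n$, so its expected objective is within $n\log n/\beta=\gamma n/7$ of optimal.

\section{Conclusion}

Fragility of equilibria does not ensure that noisy learning escapes them. At low temperature, compromised agents can supply enough error correction to preserve a poor outcome for exponential time, and one such agent makes the long-run efficiency PSPACE-hard to approximate. These are worst-case results, and they are consistent with the improvements observed in~\cite{SB}. They show that a general guarantee of rapid recovery must restrict the game, the temperature, or the learning rule. It remains open to find the smallest $\beta$ at which exponential slowdown is possible, and the sharp exponent in its doubly exponential growth with $\beta$.

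\appendix

\subsubsection*{Proof of Lemma~\ref{lem:kick}}
If $z_g=0$, the unique best response of $g$ is its home. Thus inactive triggers stay inactive. All triggers are inactive once each compromised agent and then each trigger has revised, which takes expected time at most $n$. After that, no revision lowers $W$. While a register is unsettled, some agent's revision raises $W$ by at least $2\gamma$. Since $W\leq n$, the total expected time is at most $n+n/(2\gamma)\leq n/\gamma$. In a quiet profile, the only possible moves are within a tier, and these preserve quietness and all counts.

Now kick $g$. If one of its flags is empty, $g$ either stays home or moves to an empty flag. In the latter case it keeps a positive utility until it returns home, because register agents never join an occupied resource. No seat or pump is disturbed, so no count changes.

Suppose instead that all its flags are occupied. While the compromised agent remains on $h_g$ and nobody has been displaced, all actions of $g$ have utility $0$, so it chooses among them uniformly. If it shares a resource with a register agent when that agent revises, that agent leaves. From then on $g$ has positive utility, and displaces nobody else. Displacing the occupant of a flag only rearranges a pool.

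We say that a write occurs if $g$ displaces the occupant of the pump. It suffices that $g$ revise before the compromised agent, select the pump, and remain there until the occupant revises. This has probability at least $\frac12\cdot\frac1{|\aaa_g|}\cdot\frac12$.

After a write, the displaced agent takes its seat if that is empty, and otherwise enters its pool. The trigger stays on $u^b$ until it returns home. The first $b$-agent to revise after that takes $u^b$, and this agent is uniform among the $L$ candidates. Say it is $p_i^b$.

If $p_i^{1-b}$ is in its pool, then $p_i^b$ has just vacated $s_i$, and $p_i^{1-b}$ will take it. This holds for exactly $X^{1-b}$ indices $i$. No other $(1-b)$-agent enters or leaves its pool. At most one $b$-agent enters its pool and at most one leaves. All remaining moves are within pools. \hfill$\blacksquare$

\subsubsection*{Proof of Lemma~\ref{lem:barrier}}
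We have $e^s\leq1+s+s^2$ for $|s|\leq1$. When $\zeta M\leq F\leq2\zeta M$, this gives
\[
\LL e^{\nu F}\leq e^{\nu F}(-\nu cq+\nu^2C^2q)\leq0.
\]
When $F<\zeta M$, we have $\LL e^{\nu F}\leq2CMe^{\nu\zeta M}$. Stop the process when $F$ first exceeds $2\zeta M$. By Dynkin's formula, the stopped value of $e^{\nu F}$ at time $t$ has mean at most $(1+2CMt)e^{\nu\zeta M}$. Markov's inequality gives the result. \hfill$\blacksquare$

\subsubsection*{Proof of Lemma~\ref{lem:lsi}}
We combine a Bochner-type inequality, as in~\cite{BCDP}, with the extremal function method of~\cite{Rothaus} and induction on the number of agents.

Let $\lambda$ denote the uniform average over profiles, let $\lambda_i$ denote the uniform average over $a_i$, and put $\nabla_ih=h-\lambda_ih$. Put $w=e^{\beta W}$. Define $w_i$ and $w_{ij}$ in the same way, with agent $i$ or agents $i,j$ removed. Then $c_i=w_i/w\in[e^{-\beta},1]$. Define $Qh=\sum_ic_i\nabla_ih$ and
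\[
\EE(f,h)=\sum_i\lambda[w_i\nabla_if\,\nabla_ih]=\lambda[wf\,Qh].
\]
Write $\EE(h)=\EE(h,h)$. Since $\lambda_ih$ minimizes the mean squared deviation over $a_i$, and $w_i\leq w$, we have $\EE(h)\leq\lambda[w]\,\mathcal D(h)$. It thus suffices to prove
\begin{equation}\label{eq:lsi}
\lambda\big[wh^2\log(h^2/\E_\pi h^2)\big]\leq\tau\,\EE(h).
\end{equation}
This is trivial when there are no agents.

For $i\neq j$ we have $w_{ij}=wc_ic_j$, unless $i$ and $j$ are the only two agents on some resource $r$. In that case $c_i=c_j=1$ and $w_{ij}=we^{-\beta v_r}$. These exceptional pairs are disjoint, and $1-e^{-\beta v_r}\leq1-e^{-\beta}$. Consequently, for all real numbers $s_i$,
\[
w\Big(\sum_ic_is_i\Big)^2\geq e^{-\beta}\sum_iw_is_i^2+\sum_{i\neq j}w_{ij}s_is_j.
\]
Take $s_i=\nabla_ih$ and average. The operators $\nabla_i,\nabla_j$ are commuting orthogonal projections, and $w_{ij}$ depends on neither $a_i$ nor $a_j$. Hence $\lambda[w_{ij}\nabla_ih\nabla_jh]=\lambda[w_{ij}(\nabla_j\nabla_ih)^2]$, and
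\begin{equation}\label{eq:bochner}
\lambda[w(Qh)^2]\geq e^{-\beta}\EE(h)+\sum_i\lambda_i\big[\EE_{-i}(\nabla_ih)\big].
\end{equation}
Here $\EE_{-i}$ is the form of the game without $i$, applied with $a_i$ fixed.

Suppose that~\eqref{eq:lsi} fails. Minimize $\tau\EE(h)-\lambda[wh^2\log h^2]$ subject to $\E_\pi h^2=1$. The minimum is negative, so a minimizer is nonconstant and has $\EE(h)>0$. Replacing $h$ by $|h|$, we may assume $h\geq0$. The Lagrange condition is
\begin{equation}\label{eq:EL}
\tau Qh=h\log h^2-\eta h.
\end{equation}
Multiplying by $wh$ and averaging shows that $\eta>0$. If $h$ vanished at a profile,~\eqref{eq:EL} would force it to vanish at all neighboring profiles, and hence everywhere. So $h>0$.

Put $\varphi_i=\lambda_i(h^2)$ and $I=\sum_i\lambda[w_i(\nabla_ih)^2\log\varphi_i]$. Under the Gibbs distribution of the game without $i$, the mean of $\varphi_i$ is $\lambda[w_ih^2]/\lambda[w_i]\leq e^\beta$. The induction hypothesis and the variational formula for entropy therefore give
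\[
\tau\,\lambda_i[\EE_{-i}(\nabla_ih)]\geq\lambda\big[w_i(\nabla_ih)^2(\log\varphi_i-\beta)\big].
\]
Substituting into~\eqref{eq:bochner} and using $\tau e^{-\beta}-\beta=2+\log d$, we obtain
\begin{equation}\label{eq:lower}
\tau\,\lambda[w(Qh)^2]\geq(2+\log d)\EE(h)+I.
\end{equation}

On the other hand, $h^2\leq d\varphi_i$. For fixed $a_{-i}$, the derivative of $s\log s^2$ is thus at most $2+\log d+\log\varphi_i$ between any two values of $h$. Writing covariance over $a_i$ in terms of pairwise differences gives
\[
\EE(h\log h^2,h)\leq(2+\log d)\EE(h)+I.
\]
By~\eqref{eq:EL}, $\tau\lambda[w(Qh)^2]=\EE(h\log h^2,h)-\eta\EE(h)$. Since $\eta\EE(h)>0$, this contradicts~\eqref{eq:lower}. \hfill$\blacksquare$

\subsubsection*{Proof of Lemma~\ref{lem:machine}}
Take a deterministic polynomial-space machine deciding the language. Define a map $F$ on strings consisting of an answer bit, a machine configuration, and a binary clock long enough to exceed the running time. If the clock is not at its maximum, $F$ increments it and performs one machine step, leaving halted or invalid configurations unchanged. Otherwise, $F$ records in the answer bit whether the configuration accepts, and resets the clock and the configuration. From every starting string, the answer bit eventually equals $b^*$ forever.

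Build a polynomial-size NAND circuit for $F$. Turn it into a list of instructions, each assigning to one variable the NAND of two other, possibly equal, variables. The list first evaluates the gates, including the negations of the outputs, and then overwrites the state variables. Each variable is written by exactly one instruction. Pad the list with dummy gates so that its length $s\geq4$ is a power of two and is as large as required.

Add a program counter of $\log_2s$ bits, encoded in a cyclic Gray code. Then $m=s+\log_2s$, and we put the answer bit first. A subcube fixes the counter and the at most three variables of the current instruction. If the written variable has the wrong value, designate that variable. Otherwise, designate the counter bit whose flip advances to the next instruction. These at most $8s$ subcubes partition the cube.

A flip of a variable is followed by an advance of the counter, and two advances cannot cancel because $s\geq4$. Hence $\sigma^2(y)\neq y$. Every complete pass through the list applies $F$, so on every orbit the first coordinate eventually equals $b^*$ forever. Every orbit becomes periodic within $2^m$ steps, which gives the stated bound. \hfill$\blacksquare$

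\subsubsection*{Proof of Lemma~\ref{lem:cycle}}
Call kicks and errors \emph{faults}. Every normal agent has at most $n$ actions, so errors occur at total rate at most $n^2\eps^2$. Kicks occur at a constant total rate in $[\eps/2,n\eps]$ and are uniform over triggers. The total fault rate is thus at most $2n\eps$. The first fault of a cycle arrives in expected time at most $2/\eps$, and it is an error with probability at most $2n^2\eps\leq\xi/2$.

Between faults, couple the process with the ideal dynamics. By Lemma~\ref{lem:kick}, from any profile the probability of a fault before the next quiet profile is at most $2n\eps\cdot n/\gamma=\xi/2$. This proves the coupling bound. It also shows that the number $\ell$ of faults in a cycle satisfies $\Pr(\ell>s)\leq\xi^s$ for integers $s\geq1$. The expected length of a cycle is at most $2/\eps+\E[\ell]\,n/\gamma\leq3/\eps$.

We next show that $Y\leq5\ell$. A pump becomes empty only through an error, or when a trigger leaves it for home and becomes inactive. Each fault activates at most one trigger, so pumps become empty at most $2\ell$ times. A best-responding register agent moves to a pump only when it is empty, so there are at most $2\ell$ such moves.

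In a given register, it follows that at most $2+3\ell\leq5\ell$ indices $i$ have an agent $p_i^0$ or $p_i^1$ that starts on a pump, errs, or moves to a pump. For every other index, one agent stays on $s_i$ and the other stays in its pool. Hence $Y\leq5\ell$, and
\[
\E\big[e^Y\mathbf 1\{\text{they disagree}\}\big]\leq e^5\xi+\sum_{s\geq2}e^{5s}\xi^{s-1}\leq e^{11}\xi.
\]

Finally, let $\omega(a)\leq n/\gamma$ be the expected time for the ideal dynamics to become quiet from $a$. Then $\LL_0\omega=-\mathbf 1\{\text{not quiet}\}$ and $|(\LL-\LL_0)\omega|\leq2n\eps\cdot n/\gamma\leq\xi$. Since $\E_\mu[\LL\omega]=0$, we obtain $\mu(\text{not quiet})\leq\xi$. \hfill$\blacksquare$

\end{document}
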